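# Nondifferentiable Multiplier Rules for Equilibrium Constraints over Cone Reducible Sets: A Minimal Refinement of M-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional programs with locally Lipschitz data whose equilibrium constraint is a variational inequality over a closed convex set. The set is assumed to be $C^2$-cone reducible at the solution. This covers polyhedra, second-order cones, semidefinite cones, and every closed convex cone at its vertex. We prove a Fritz John rule with the Michel-Penot subdifferential that needs no constraint qualification. The multiplier of the equilibrium constraint lies in an explicit cone built from the faces of the critical cone. This cone is contained in the Mordukhovich normal cone, strictly unless the critical cone is a subspace, and no proper closed subcone can replace it. Under calmness the rule takes the Karush-Kuhn-Tucker form.

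*Keywords:* Equilibrium constraints, M-stationarity, Michel-Penot subdifferential, conic complementarity

*Mathematics Subject Classification:* 90C33, 90C46, 49J52

## 1. Introduction

A mathematical program with equilibrium constraints (MPEC) has among its constraints a variational inequality
$$-H(x)\in N_\Gamma(G(x)),\tag{1}$$
where $\Gamma\subset\mathbb R^l$ is closed and convex. For $\Gamma=\mathbb R^l_+$ this is a complementarity system. A feasible point is M-stationary if it satisfies a multiplier rule in which the multiplier of (1) is a Mordukhovich normal to $\operatorname{gph}N_\Gamma$. This is the standard necessary condition. It was developed in [7, 16, 19] for the orthant, in [20] for the second-order cone and in [4] for the semidefinite cone.

Movahedian and Nobakhtian [15] sought M-stationarity for Lipschitz data in terms of the Michel-Penot subdifferential, which reduces to the derivative at any point of differentiability. For $\Gamma=\mathbb R^l_+$ they obtained the Fritz John form under a metric qualification, the distance intersection property (DIP). Their approach weakened a hypothesis of Treiman [18].

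When the constraint set is convex, Ioffe [12] had proved the Michel-Penot rule with no qualification. The graph of $N_\Gamma$ is generally not convex. An example of Bressan [3] shows that normals to an arbitrary closed set, even those of Clarke, cannot always be combined with approximations that are valid at a single point.

We show that the special structure of $\operatorname{gph}N_\Gamma$ makes the qualification unnecessary and also gives more than M-stationarity. To a closed convex cone $K$ we attach its *facial cone*
$$\mathcal F(K)=\operatorname{cl}\bigcup_{d\in K}N_K(d)\times T_K(d).\tag{2}$$
Let $\bar x$ be a local minimizer. Suppose that the data are Lipschitz near $\bar x$, that any additional set constraint is closed and convex, and that $\Gamma$ is $C^2$-cone reducible at $G(\bar x)$. Let $K$ be the critical cone and $Q$ the curvature operator of $\Gamma$, both defined in (4) below. We prove the following.

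* The Michel-Penot Fritz John rule holds, with no qualification, with a multiplier $(u,v)$ of (1) such that $(u+Qv,v)\in\mathcal F(K)$ (Theorem 5.2).
* These pairs form a subcone of the Mordukhovich normal cone, and a proper one unless $K$ is a subspace (Theorem 3.5).
* The rule fails for every proper closed subcone of this cone (Theorem 3.7).

For example, on the biactive block of a semidefinite complementarity constraint the condition is
$$u\preceq0,\qquad uvu\succeq0 .$$
The limits of divided difference matrices that describe M-stationarity in [4] are not needed. For the orthant, it follows that (DIP) can be deleted from [15, Theorem 5.3].

The closest earlier refinement is due to Harder [10, 11]. For the orthant and differentiable data, under a Guignard-type qualification, he obtained in [11] sign conditions between strong stationarity and M-stationarity from the Poincaré-Miranda theorem. Our sign conditions for the orthant are of that kind. His arguments combine multipliers of finitely many polyhedral branches, and a curved cone has no such decomposition. Benko and Gfrerer [1] and Gfrerer [8] give other refinements, based on convex subcones of the tangent cone and on repeated linearization. To our knowledge, the rule with the cone (2) is new for nonpolyhedral cones even when the data are linear. The use of fixed point arguments in multiplier rules without strict differentiability goes back to Halkin [9]; see also [5, 12].

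Section 2 collects the tools. In Section 3 we prove an abstract multiplier rule, show that it applies to the facial cone, and prove minimality. Section 4 computes the cone in the standard cases. Section 5 derives the Fritz John and Karush-Kuhn-Tucker conditions for MPEC.

## 2. Preliminaries

All spaces are Euclidean, $\mathbb B$ is the closed unit ball, and cones contain the origin. For a closed convex set $C$ we write $P_C$ for the projection, and $T_C(x)$, $N_C(x)$ for the tangent and normal cones, with $N_C(x)=\emptyset$ if $x\notin C$.

If $K$ is a closed convex cone with polar $K^\circ$, Moreau's decomposition gives $w=P_Kw+P_{K^\circ}w$ and
$$\zeta\in N_K(d)\iff d\in N_{K^\circ}(\zeta)\iff d\in K,\ \zeta\in K^\circ,\ \langle d,\zeta\rangle=0\iff d=P_K(d+\zeta).\tag{3}$$

For a closed set $D$ and $z\in D$, let $T(D;z)$ be the contingent cone. Its polar is the Fréchet normal cone. The Mordukhovich normal cone $N_M(D;z)$ consists of the limits of Fréchet normals at points of $D$ tending to $z$.

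**Theorem 2.1** ([17, Proposition 6.27]). *Every Fréchet normal to $T(D;z)$, at any of its points, belongs to $N_M(D;z)$.*

**Definition 2.2** ([14]). For $\varphi$ Lipschitz near $x$, put
$$\varphi^\diamond(x;d)=\sup_{e}\ \limsup_{t\downarrow0}\frac{\varphi(x+te+td)-\varphi(x+te)}{t}.$$
This function is sublinear in $d$. The Michel-Penot subdifferential $\partial_\diamond\varphi(x)$ is the compact convex set of which it is the support function.

We recall that
$$\partial_\diamond(\varphi+\psi)(x)\subset\partial_\diamond\varphi(x)+\partial_\diamond\psi(x),\qquad \partial_\diamond(c\varphi)(x)=c\,\partial_\diamond\varphi(x)\quad(c\in\mathbb R).$$
The set $\partial_\diamond\varphi(x)$ is $\{\nabla\varphi(x)\}$ at a point of differentiability, and is the usual subdifferential for convex $\varphi$. If $U$ is closed and convex and $x\in U$, separation shows that $0\in\partial_\diamond\varphi(x)+N_U(x)$ if and only if $\varphi^\diamond(x;d)\ge0$ for all $d\in U-x$.

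**Lemma 2.3.** *Let the mapping $\Phi$ be Lipschitz near $\bar x$, and put $p(\lambda,d)=\langle\lambda,\Phi\rangle^\diamond(\bar x;d)$. Then $p$ is continuous, and uniformly for $(\lambda,d)$ in bounded sets,*
$$\langle\lambda,\Phi(\bar x+td)-\Phi(\bar x)\rangle\le t\,p(\lambda,d)+o(t)\qquad(t\downarrow0).$$

*Proof.* Let $L$ be a Lipschitz constant. The definition gives
$$|p(\lambda,d)-p(\lambda',d')|\le L\|\lambda-\lambda'\|\,\|d\|+L\|\lambda'\|\,\|d-d'\|.$$
Hence the functions $t^{-1}\langle\lambda,\Phi(\bar x+td)-\Phi(\bar x)\rangle-p(\lambda,d)$ are equi-Lipschitz on each bounded set for small $t$. Their pointwise upper limit is at most $0$, as we see by taking $e=0$ in Definition 2.2. Compactness makes this bound uniform. □

**Lemma 2.4** (Zarantonello [21]). *If $C$ is closed and convex and $c\in C$, then*
$$P_C(c+w)=c+P_{T_C(c)}w+o(\|w\|).$$

*Proof.* We have $t^{-1}(P_C(c+tw)-c)=P_{(C-c)/t}\,w$. As $t\downarrow0$ the sets $(C-c)/t$ increase, and their union is dense in $T_C(c)$. So the projections converge pointwise. Since they are nonexpansive, they converge uniformly on the unit sphere. □

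**Definition 2.5** (cf. [2, Section 3.4.4]). A closed convex set $\Gamma\subset\mathbb R^l$ is *$C^2$-cone reducible* at $a\in\Gamma$ if near $a$ it coincides with $\Xi^{-1}(K_0)$, where $K_0$ is a closed convex cone, $\Xi$ is $C^2$, $\Xi(a)=0$ and $\Xi'(a)$ is onto.

Polyhedra, second-order cones, semidefinite cones and their products have this property at every point. Every closed convex cone has it at the origin.

Complete $\Xi$ by affine coordinates to a local diffeomorphism, and compose with the inverse of its derivative at $a$. This gives a $C^2$ map $\Theta$ such that
$$\Theta(a)=0,\qquad \Theta'(a)=I,\qquad \Gamma=\Theta^{-1}(T_\Gamma(a))\ \text{ near } a.$$
For $b\in N_\Gamma(a)$ we define the *critical cone* and the *curvature operator* by
$$K=T_\Gamma(a)\cap b^\perp,\qquad Q=\nabla^2\langle b,\Theta\rangle(a).\tag{4}$$

## 3. Multiplier cones

We begin with the property of a set that will take the place of a constraint qualification.

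**Definition 3.1.** Let $D\subset\mathbb R^N$ be closed and $\bar z\in D$. A closed cone $\Lambda\subset\mathbb R^N$ is a *multiplier cone* for $D$ at $\bar z$ if there exist

* a multifunction $S:\mathbb B\rightrightarrows\mathbb R^N$ with compact graph and nonempty convex values, and
* a continuous map $\sigma$ from a neighborhood of $0\in\mathbb R^N$ into $D$,

with the following properties.

(a) For $s\in S(\lambda)$ we have $\langle\lambda,s\rangle\ge0$, with strict inequality if $\lambda\notin\Lambda$.

(b) $\sigma(ts)=\bar z+ts+o(t)$ as $t\downarrow0$, uniformly for $s$ in the range of $S$.

**Remark 3.2.** If $D$ is convex, then $N_D(\bar z)$ is a multiplier cone. Indeed, take $S(\lambda)=\{P_{T_D(\bar z)}\lambda\}$ and $\sigma(w)=P_D(\bar z+w)$, and use Lemma 2.4. A product of multiplier cones is a multiplier cone for the product of the sets, as one sees by taking products of the maps $S$ and $\sigma$.

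Consider the problem
$$(P)\qquad \min f(x)\quad\text{subject to}\quad F(x)\in D,\quad x\in U,$$
where $U\subset\mathbb R^n$ is closed and convex.

**Theorem 3.3.** *Let $\bar x$ be a local minimizer of $(P)$, with $f$ and $F$ Lipschitz near $\bar x$. Let $\Lambda$ be a multiplier cone for $D$ at $F(\bar x)$. Then there is a nonzero pair $(\lambda_0,\lambda)\in\mathbb R_+\times\Lambda$ such that*
$$0\in\partial_\diamond\big(\lambda_0f+\langle\lambda,F\rangle\big)(\bar x)+N_U(\bar x).$$

*Proof.* Put $\Phi=(f,F)$. By Remark 3.2, $\Lambda'=\mathbb R_+\times\Lambda$ is a multiplier cone for $D'=(-\infty,f(\bar x)]\times D$ at $\Phi(\bar x)$. Let $S$ and $\sigma$ be the corresponding maps, and let $p$ be as in Lemma 2.3. In this proof $\lambda$ denotes a vector of $\mathbb R^{1+N}$.

Suppose that the conclusion fails. Then for each unit vector $\lambda\in\Lambda'$ there is $d\in U-\bar x$ with $p(\lambda,d)<0$. By compactness there are $d_1,\dots,d_q\in U-\bar x$ such that $\min_ip(\lambda,d_i)<0$ for all these $\lambda$. Define the continuous functions
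$$\theta_i(\lambda)=\max\{0,-p(\lambda,d_i)\},\qquad d(\lambda)=\sum_{i=1}^q\theta_i(\lambda)d_i .$$
Sublinearity gives $p(\lambda,d(\lambda))\le-\sum_i\theta_i(\lambda)^2$. Together with Definition 3.1(a) and compactness, this yields $\kappa>0$ such that
$$\langle\lambda,s\rangle-p(\lambda,d(\lambda))\ge3\kappa\qquad\text{whenever }\|\lambda\|=1,\ s\in S(\lambda).\tag{5}$$

Let $W$ be a closed ball containing the range of $S$, and let $e_0=(1,0,\dots,0)$. For small $t>0$, convexity gives $\bar x+td(\lambda)\in U$ for all $\lambda\in\mathbb B$, and
$$R_t(\lambda,s)=\Phi(\bar x+td(\lambda))-\sigma(ts)+t\kappa e_0$$
is defined and continuous on $\mathbb B\times W$. By Lemma 2.3, Definition 3.1(b) and (5), for all small $t$,
$$\langle\lambda,R_t(\lambda,s)\rangle\le-t\kappa\qquad\text{whenever }\|\lambda\|=1,\ s\in S(\lambda).\tag{6}$$

The multifunction
$$(\lambda,s)\mapsto\{P_{\mathbb B}(\lambda+R_t(\lambda,s))\}\times S(\lambda)$$
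maps the compact convex set $\mathbb B\times W$ into itself. It has closed graph and nonempty convex values. By Kakutani's theorem [13] it has a fixed point $(\lambda,s)$. Thus $s\in S(\lambda)$ and $R_t(\lambda,s)\in N_{\mathbb B}(\lambda)$.

If $\|\lambda\|=1$, then $\langle\lambda,R_t(\lambda,s)\rangle\ge0$, contrary to (6). Hence $\|\lambda\|<1$ and $R_t(\lambda,s)=0$. The point $x_t=\bar x+td(\lambda)\in U$ therefore satisfies $\Phi(x_t)+t\kappa e_0\in D'$. So $x_t$ is feasible and $f(x_t)\le f(\bar x)-t\kappa$. Since $x_t\to\bar x$, this contradicts local minimality. □

The next lemma is the main construction. It selects the primal component by projection, and then selects the dual component within a convex fibre of the graph.

**Lemma 3.4.** *Let $K\subset\mathbb R^l$ be any closed convex cone. There is a multifunction $S_K$ from the unit ball of $\mathbb R^{2l}$ to $\operatorname{gph}N_K$, with compact graph and nonempty convex values, which satisfies Definition 3.1(a) with $\Lambda=\mathcal F(K)$.*

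*Proof.* For $\lambda=(u,v)$ put
$$d=P_Ku,\qquad\theta(\lambda)=\max\{0,\ \operatorname{dist}(\lambda,\mathcal F(K))-\|d\|\},$$
and define
$$S_K(\lambda)=\{d\}\times\{\zeta\in N_K(d)\cap\mathbb B:\ \langle v,\zeta\rangle\ge\theta(\lambda)\}.$$
The values are convex subsets of $\operatorname{gph}N_K$. The graph of $S_K$ is compact, because $P_K$ and $\theta$ are continuous and $\operatorname{gph}N_K$ is closed.

Since $u-d\in N_K(d)$, the pair $(u-d,P_{T_K(d)}v)$ belongs to $\mathcal F(K)$. Consequently
$$\operatorname{dist}(\lambda,\mathcal F(K))\le\|d\|+\operatorname{dist}(v,T_K(d)),$$
and so
$$\theta(\lambda)\le\operatorname{dist}(v,T_K(d))=\max\{\langle v,\zeta\rangle:\zeta\in N_K(d)\cap\mathbb B\}.$$
This shows that $S_K(\lambda)\ne\emptyset$.

Finally, for $s=(d,\zeta)\in S_K(\lambda)$ we have
$$\langle\lambda,s\rangle=\|d\|^2+\langle v,\zeta\rangle\ge\|d\|^2+\theta(\lambda)\ge0.$$
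If $\langle\lambda,s\rangle=0$, then $d=0$ and $\theta(\lambda)=0$, whence $\lambda\in\mathcal F(K)$. □

Now let $\Gamma$ be $C^2$-cone reducible at $a$, let $b\in N_\Gamma(a)$, and let $K$ and $Q$ be given by (4). We define the *primal* and *dual facial cones* at $(a,b)$ by
$$\begin{aligned}\Lambda(a,b)&=\{(u,v):(u+Qv,\ v)\in\mathcal F(K)\},\\ \Lambda^*(a,b)&=\{(u,v):(v,\ u+Qv)\in\mathcal F(K^\circ)\}.\end{aligned}$$

**Theorem 3.5.** *Let $\Gamma$ be $C^2$-cone reducible at $a$ and let $b\in N_\Gamma(a)$. Then $\Lambda(a,b)$ and $\Lambda^*(a,b)$ are multiplier cones for $\operatorname{gph}N_\Gamma$ at $(a,b)$. Both are contained in $N_M(\operatorname{gph}N_\Gamma;(a,b))$. Both inclusions are strict if $K$ is not a subspace.*

*Proof.* Put $T=T_\Gamma(a)$ and $A(d,\zeta)=(d,Qd+\zeta)$. The linear map $A$ is invertible, and $A^T(u,v)=(u+Qv,v)$.

*Step 1: a parametrization of the graph.* For $y\in\Gamma$ near $a$ we have $N_\Gamma(y)=\Theta'(y)^TN_T(\Theta(y))$. For small $w\in\mathbb R^l$ set
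$$\eta=P_{T^\circ}(b+w),\qquad y=\Theta^{-1}(P_T(b+w)),\qquad\tau(w)=(y,\Theta'(y)^T\eta).$$
By (3), $\tau$ maps a neighborhood of $0$ onto a neighborhood of $(a,b)$ in $\operatorname{gph}N_\Gamma$. It is Lipschitz, and so is its inverse
$$(y,y^*)\mapsto\Theta(y)+\Theta'(y)^{-T}y^*-b.$$

Since $N_{T^\circ}(b)=K$, the tangent cone to $T^\circ$ at $b$ is $K^\circ$. Lemma 2.4 gives $\eta=b+P_{K^\circ}w+o(\|w\|)$. Hence
$$P_T(b+w)=b+w-\eta=P_Kw+o(\|w\|).$$
We have $\Theta'(a)=I$, and the derivative of $y\mapsto\Theta'(y)^Tb$ at $a$ is $Q$. Therefore
$$\tau(w)=(a,b)+A(P_Kw,P_{K^\circ}w)+o(\|w\|).\tag{7}$$
In particular,
$$T(\operatorname{gph}N_\Gamma;(a,b))=A(\operatorname{gph}N_K).\tag{8}$$

*Step 2: the multiplier cone property.* Put $\sigma(d,e)=\tau(d+e-Qd)$. By (3) and (7),
$$\sigma(s)=(a,b)+s+o(\|s\|)\qquad\text{for }s\in A(\operatorname{gph}N_K).$$
Put $S(\lambda)=A\,S_K(A^T\lambda/\|A\|)$. Since $\langle\lambda,As\rangle=\langle A^T\lambda,s\rangle$, Lemma 3.4 shows that $S$ and $\sigma$ satisfy Definition 3.1 for $\Lambda(a,b)$.

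By (3), $\operatorname{gph}N_{K^\circ}$ is $\operatorname{gph}N_K$ with its components interchanged. Using $S_{K^\circ}$ in the same way gives the assertion for $\Lambda^*(a,b)$.

*Step 3: the inclusions.* Let $u\in N_K(d)$ and $v\in T_K(d)$, and let $(d_i,\zeta_i)\to(d,0)$ in $\operatorname{gph}N_K$. Then $\langle u,d_i-d\rangle\le0$. Every cluster point of the vectors $\zeta_i/\|\zeta_i\|$ with $\zeta_i\neq0$ lies in $N_K(d)$, so $\langle v,\zeta_i\rangle\le o(\|\zeta_i\|)$. Thus $(u,v)$ is a Fréchet normal to $\operatorname{gph}N_K$ at $(d,0)$.

By (8), Theorem 2.1 and the closedness of $N_M$, we obtain $\Lambda(a,b)\subset N_M(\operatorname{gph}N_\Gamma;(a,b))$. The argument for $\Lambda^*(a,b)$ is symmetric.

*Step 4: strictness.* Note that $\mathcal F(K)\subset K^\circ\times\operatorname{span}K$. Taking $d$ in the relative interior of $K$ shows that $\mathcal F(K)\supset\{0\}\times\operatorname{span}K$. The same statements hold for $K^\circ$.

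If $K$ is not a subspace, neither is $K^\circ$. Choose $v\in(\operatorname{span}K)\setminus K$ and $u\in(\operatorname{span}K^\circ)\setminus K^\circ$. Then
$$(-Qv,v)\in\Lambda(a,b)\setminus\Lambda^*(a,b),\qquad(u,0)\in\Lambda^*(a,b)\setminus\Lambda(a,b).$$
So neither cone is the whole Mordukhovich cone. □

**Remark 3.6.** By (8), the graph determines $\langle d,Qd\rangle$ on $K$, and hence on $\operatorname{span}K$. It follows that the two facial cones do not depend on the choice of $\Theta$. Their intersection is
$$\{(u,v):u+Qv\in K^\circ,\ v\in K\}.$$
This is the Fréchet normal cone to $\operatorname{gph}N_\Gamma$ at $(a,b)$, which defines strong stationarity.

We now show that the facial cones cannot be reduced.

**Theorem 3.7.** *In the setting of Theorem 3.5, let $\Lambda'$ be a closed cone properly contained in $\Lambda(a,b)$. Then there is a finite convex function $f$ which has a local minimum on $\operatorname{gph}N_\Gamma$ at $(a,b)$ and satisfies*
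$$(-\partial f(a,b))\cap\Lambda'=\emptyset.$$
*Thus the conclusion of Theorem 3.3 fails for $\Lambda'$, with $F$ the identity and $U=\mathbb R^{2l}$. The same holds for proper closed subcones of $\Lambda^*(a,b)$.*

*Proof.* Consider the pairs $(u,v)$ such that, for some $d\in K$, we have $u\in N_K(d)$ and $v$ lies in the relative interior of $T_K(d)$. These pairs are dense in $\mathcal F(K)$. Fix one that lies outside the closed cone $A^T\Lambda'$. We first construct a finite sublinear function $\varphi$ such that
$$\varphi\ge0\ \text{ on }\operatorname{gph}N_K,\qquad(-\partial\varphi(0))\cap\mathcal F(K)=\{(u,v)\}.\tag{9}$$

If $d=0$, the function $\varphi(y,\zeta)=-\langle u,y\rangle-\langle v,\zeta\rangle$ has these properties. Otherwise we may assume $\|d\|=1$. We claim that for some $R>0$,
$$\zeta\in N_K(y),\quad R\,\|y-\langle y,d\rangle d\|<\langle y,d\rangle\quad\Longrightarrow\quad\langle v,\zeta\rangle\le0.\tag{10}$$

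If the claim fails, then after rescaling there are $y_i\to d$ and $\zeta_i\in N_K(y_i)$ with $\langle v,\zeta_i\rangle>0$. Projecting $\zeta_i$ onto $\operatorname{span}K$ preserves both properties. Normalizing and passing to a limit, we obtain a unit vector $\zeta\in N_K(d)\cap\operatorname{span}K$ with $\langle v,\zeta\rangle\ge0$. But $T_K(d)$ has the same span as $K$, so $v+\epsilon\zeta\in T_K(d)$ for small $\epsilon>0$. This gives $\langle v,\zeta\rangle\le-\epsilon$, a contradiction.

Define
$$\varphi(y,\zeta)=\max\big\{-\langle u,y\rangle-\langle v,\zeta\rangle,\ \ R\,\|y-\langle y,d\rangle d\|-\langle y,d\rangle\big\}.$$
Since $u\in K^\circ$, (10) gives $\varphi\ge0$ on $\operatorname{gph}N_K$. Every element of $-\partial\varphi(0)$ has the form
$$t(u,v)+(1-t)(u',0),\qquad t\in[0,1],\quad\langle u',d\rangle=1.$$
If such an element belongs to $\mathcal F(K)$, its first component lies in $K^\circ$. Pairing that component with $d$ and using $\langle u,d\rangle=0$ gives $1-t\le0$. This proves (9).

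Put $\bar z=(a,b)$. By (7) and (9), there is a bounded nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ such that
$$\varphi(A^{-1}(z-\bar z))\ge-\|z-\bar z\|\,\omega(\|z-\bar z\|)$$
for $z\in\operatorname{gph}N_\Gamma$ near $\bar z$. The convex function
$$f(z)=\varphi(A^{-1}(z-\bar z))+\int_0^{2\|z-\bar z\|}\omega(r)\,dr$$
therefore has a local minimum on $\operatorname{gph}N_\Gamma$ at $\bar z$. Moreover $A^T\partial f(\bar z)=\partial\varphi(0)$.

By (9), any $\lambda\in(-\partial f(\bar z))\cap\Lambda'$ would satisfy $A^T\lambda=(u,v)$, contrary to the choice of $(u,v)$. The dual statement follows by interchanging $K$ and $K^\circ$. □

## 4. Examples

The facial cone of a product is the product of the facial cones, up to the order of the coordinates. In the following cases the union in (2) is already closed.

**Example 4.1 (polyhedra).** If $\Gamma$ is polyhedral, we may take $Q=0$. Then
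$$\Lambda(a,b)=\bigcup_{E\text{ a face of }K}(K-E)^\circ\times(K-E).$$
The Mordukhovich cone is the union of the sets $(E_1-E_2)^\circ\times(E_1-E_2)$ over all pairs of faces $E_2\subset E_1$ of $K$ [6]. So only the pairs with $E_1=K$ are needed. In one dimension,
$$\mathcal F(\mathbb R)=\{0\}\times\mathbb R,\qquad\mathcal F(\{0\})=\mathbb R\times\{0\},\qquad\mathcal F(\mathbb R_\pm)=\{(u,v):\pm u\le0,\ uv\le0\}.\tag{11}$$

**Example 4.2 (the second-order cone).** Let $K=\{y:y_1\ge\|(y_2,\dots,y_l)\|\}$ with $l\ge2$. The point $d=0$ contributes $K^\circ\times K$ to (2), and interior points contribute $\{0\}\times\mathbb R^l$. At any other point, $N_K(d)$ is a boundary ray of $K^\circ$ and $T_K(d)$ is its polar half-space. Hence
$$\mathcal F(K)=(K^\circ\times K)\ \cup\ \{(u,v):u\in\operatorname{bd}K^\circ,\ \langle u,v\rangle\le0\}.\tag{12}$$

**Example 4.3 (the semidefinite cone).** Let $\mathbb S^k_+$ be the cone of positive semidefinite matrices, with the trace inner product. At $d\in\mathbb S^k_+$, the normal cone consists of the $u\preceq0$ whose range lies in $\ker d$. The tangent cone consists of the $v$ that are positive semidefinite on $\ker d$. For a given $u$, the least restrictive choice is $\ker d=\operatorname{range}u$. Therefore
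$$\mathcal F(\mathbb S^k_+)=\{(u,v):u\preceq0,\ uvu\succeq0\}.$$

Now let $(a,b)$ be any point of $\operatorname{gph}N_\Gamma$, with $\Gamma=\mathbb S_+^k$. Diagonalize $a$ and $b$ simultaneously, and put
$$\pi=\{i:a_i>0\},\qquad\beta=\{i:a_i=b_i=0\},\qquad\nu=\{i:b_i<0\},\qquad\rho=\beta\cup\nu.$$
We may take for $\Theta(y)$ the matrix $y-a$ with its $\rho\rho$ block replaced by the Schur complement $y_{\rho\rho}-y_{\rho\pi}y_{\pi\pi}^{-1}y_{\pi\rho}$. Then
$$K=\{d:d_{\beta\beta}\succeq0,\ d_{\beta\nu}=0,\ d_{\nu\nu}=0\}.$$
Also $(Qv)_{ij}=(Qv)_{ji}=-(b_j/a_i)v_{ij}$ for $i\in\pi$ and $j\in\nu$, while all other entries of $Qv$ vanish. Consequently $(u,v)\in\Lambda(a,b)$ if and only if
$$u_{\pi\pi}=0,\quad u_{\pi\beta}=0,\quad v_{\beta\nu}=0,\quad v_{\nu\nu}=0,\quad a_iu_{ij}=b_jv_{ij}\ \ (i\in\pi,\ j\in\nu),$$
and
$$u_{\beta\beta}\preceq0,\qquad u_{\beta\beta}v_{\beta\beta}u_{\beta\beta}\succeq0.$$
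For $\Lambda^*(a,b)$ the last line is replaced by $v_{\beta\beta}\succeq0$ and $v_{\beta\beta}u_{\beta\beta}v_{\beta\beta}\preceq0$.

## 5. Facially stationary necessary conditions for nonsmooth MPEC

We turn to the program
$$(\mathrm{MPEC})\qquad\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad -H(x)\in N_\Gamma(G(x)),\quad x\in U.$$
The functions $f$, $g$, $h$, $G$, $H$ are locally Lipschitz on $\mathbb R^n$, with values in $\mathbb R$, $\mathbb R^m$, $\mathbb R^p$, $\mathbb R^l$, $\mathbb R^l$ respectively. The sets $U$ and $\Gamma$ are closed and convex. This is problem $(P)$ with
$$F=(g,h,G,-H),\qquad D=\mathbb R^m_-\times\{0\}\times\operatorname{gph}N_\Gamma .$$
For a feasible point $\bar x$ we write $a=G(\bar x)$ and $b=-H(\bar x)$.

**Definition 5.1.** Let $\Gamma$ be $C^2$-cone reducible at $a$. The point $\bar x$ is *facially stationary* if there is a nonzero vector $(\lambda^f,\lambda^g,\lambda^h,u,v)$ such that
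$$0\in\partial_\diamond\big(\lambda^ff+\langle\lambda^g,g\rangle+\langle\lambda^h,h\rangle+\langle u,G\rangle-\langle v,H\rangle\big)(\bar x)+N_U(\bar x),$$
$$\lambda^f\ge0,\qquad\lambda^g\ge0,\qquad\langle\lambda^g,g(\bar x)\rangle=0,\qquad(u,v)\in\Lambda(a,b).$$
It is *dually facially stationary* if this holds with $\Lambda^*(a,b)$ in place of $\Lambda(a,b)$. It is *M-stationary* if this holds with $N_M(\operatorname{gph}N_\Gamma;(a,b))$.

**Theorem 5.2.** *Let $\bar x$ be a local minimizer of* (MPEC)*, and let $\Gamma$ be $C^2$-cone reducible at $G(\bar x)$. Then $\bar x$ is facially stationary and dually facially stationary, possibly with different multipliers. In particular, it is M-stationary.*

*Proof.* By Remark 3.2 and Theorem 3.5, the set $N_{\mathbb R^m_-}(g(\bar x))\times\mathbb R^p\times\Lambda(a,b)$ is a multiplier cone for $D$ at $F(\bar x)$. The same is true with $\Lambda^*(a,b)$. Apply Theorem 3.3 to each. The last assertion follows from the inclusions in Theorem 3.5. □

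For complementarity constraints we obtain the conclusion of [15, Theorems 5.3 and 5.4] without the (DIP) hypotheses, and with additional signs.

**Corollary 5.3.** *Let $\Gamma=\mathbb R^l_+$ and $U=\mathbb R^n$, and let $\bar x$ be a local minimizer of* (MPEC)*. Let $\beta_1,\beta_2$ be any partition of $\beta=\{i:G_i(\bar x)=H_i(\bar x)=0\}$. Then there are $\lambda^f\ge0$, $\lambda^g\ge0$, $\lambda^h$, $\lambda^G$, $\lambda^H$, not all zero, such that $\langle\lambda^g,g(\bar x)\rangle=0$ and*
$$0\in\lambda^f\partial_\diamond f(\bar x)+\sum_i\lambda_i^g\partial_\diamond g_i(\bar x)+\sum_i\lambda_i^h\partial_\diamond h_i(\bar x)-\sum_i\big[\lambda_i^G\partial_\diamond G_i(\bar x)+\lambda_i^H\partial_\diamond H_i(\bar x)\big].$$
*Here $\lambda_i^G=0$ if $G_i(\bar x)>0$, $\lambda_i^H=0$ if $H_i(\bar x)>0$, and*
$$\lambda_i^G\lambda_i^H\ge0\ \ (i\in\beta),\qquad\lambda_i^G\ge0\ \ (i\in\beta_1),\qquad\lambda_i^H\ge0\ \ (i\in\beta_2).$$
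*In particular, for each $i\in\beta$ the two multipliers are both positive or have product zero.*

*Proof.* Regard $\operatorname{gph}N_\Gamma$ as a product of $l$ planar graphs. Use the dual facial cone for the factors indexed by $\beta_2$, and the primal one for the others. Apply Theorem 3.3, put $\lambda^G=-u$ and $\lambda^H=v$, and use (11) and the sum rule. □

For the Karush-Kuhn-Tucker form we use calmness, as in [7, 15].

**Definition 5.4.** The program (MPEC) is *calm* at $\bar x$ with modulus $\mu>0$ if
$$f(\bar x)\le f(x)+\mu\|r\|$$
for all $(x,r)$ near $(\bar x,0)$ such that $x\in U$ and $F(x)+r\in D$.

**Theorem 5.5.** *In Theorem 5.2, suppose in addition that* (MPEC) *is calm at $\bar x$ with modulus $\mu$. Then both facial conditions hold with $\lambda^f=1$ and $\|(\lambda^g,\lambda^h,u,v)\|\le\mu$.*

*Proof.* The point $(\bar x,0)$ locally minimizes $f(x)+\mu\|r\|$ subject to $F(x)+r\in D$ and $x\in U$. Apply Theorem 3.3 to this problem, with either multiplier cone from the proof of Theorem 5.2. By the sum rule, the resulting pair $(\lambda_0,\lambda)\ne0$ satisfies
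$$0\in\partial_\diamond(\lambda_0f+\langle\lambda,F\rangle)(\bar x)+N_U(\bar x),\qquad0\in\lambda_0\mu\mathbb B+\lambda .$$
Thus $\|\lambda\|\le\lambda_0\mu$. Hence $\lambda_0>0$, and we divide by it. □

The last example shows that M-stationarity can accept a global maximizer which the facial condition rejects, in a family of problems where strong stationarity is not necessary.

**Example 5.6.** Let $K$ be the second-order cone in $\mathbb R^3$. For $c\in\mathbb R$ consider
$$\min\ -cy_1-y_2-w_3\qquad\text{s.t.}\qquad y_1+w_1=0,\quad w\in N_K(y).$$
The feasible points are $y=t(1,e)$, $w=t(-1,e)$, where $t\ge0$ and $e\in\mathbb R^2$ is a unit vector. The objective there equals $-t(c+e_1+e_2)$. So the origin is a local minimizer exactly when $c\le-\sqrt2$.

By (12), no facial multiplier at the origin has $\lambda^f=0$. With $\lambda^f=1$ and $s=-\lambda^h$, the stationarity equation gives
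$$u=(c+s,1,0),\qquad v=(s,0,1).$$

Strong stationarity requires $(u,v)\in K^\circ\times K$, which is possible exactly when $c\le-2$. It therefore fails at the minimizer for $-2<c\le-\sqrt2$.

The second set in (12) requires $c+s=-1$ and $s\ge0$. Hence the origin is facially stationary exactly when $c\le-1$.

Now take $c=\sqrt2$. The origin is then a global maximizer, and it is not facially stationary. Put $e=-(1,1)/\sqrt2$ and $s=-1/\sqrt2$. Near $((1,e),(-1,e))$ the set $\operatorname{gph}N_K$ is a smooth manifold. Its tangent space at that point is spanned by
$$((1,e),0),\qquad(0,(-1,e)),\qquad((0,1,-1),(0,1,-1)).$$
The pair $(u,v)$ is orthogonal to all three vectors. Since the graph is a cone, $(u,v)\in N_M(\operatorname{gph}N_K;0)$. Thus the maximizer is M-stationary with $\lambda^f=1$.

**Remark 5.7.** Cone reducibility enters the proofs only through the parametrization (7). We do not know whether the M-stationarity conclusion of Theorem 5.2 holds for every closed convex set $\Gamma$.
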